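# Square summability of residuals in an anchored proximal algorithm for mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhang proved that a Halpern-type proximal algorithm for monotone mixed equilibrium problems converges strongly with no condition on the variation of the step sizes. They also proved that a Mann-type algorithm has square summable residuals. We determine when the first algorithm has the second property. Let the anchoring weights $\alpha_n$ decrease to zero, and let the step sizes vary freely in $[a,b]$, where $0<a<b<\infty$. In an infinite dimensional Hilbert space, the residuals are square summable for all solvable problems if and only if the sums $\sum_{N\le n<N^2}\alpha_n$ are bounded. In $\mathbb R^d$ with $d\ge2$, the exact condition is $\alpha_n=O(1/n)$. For weights of exact order $1/n$, the worst-case sum of the first $N$ squared residuals in dimension $d\le\infty$ has order $\log^*\min\{N,d\}$, where $\log^*$ is the iterated logarithm. The lower bounds use Lipschitz monotone variational inequalities and only two step sizes.

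**MSC:** 47H05; 47J25; 90C33; 65K15

**Keywords:** mixed equilibrium problem; proximal algorithm; Halpern iteration; residual; iterated logarithm

## 1 Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $F:K\times K\to\mathbb R$ and $\varphi:K\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* is to

$$\text{find } x\in K \text{ such that } F(x,y)+\varphi(y)-\varphi(x)\ge0\quad\text{for all } y\in K. \tag{1.1}$$

Its solution set is written $\mathrm{MEP}(F,\varphi)$. The choice $F=0$ gives convex minimization. The choice $\varphi=0$, $F(x,y)=\langle Tx,y-x\rangle$ gives the variational inequality for a mapping $T$. We work under the usual hypotheses, which hold for the variational inequality when $T$ is continuous and monotone.

**Condition 1.1** The function $\varphi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in K$:

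- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Song and Zhang [1] studied the following method.

**Algorithm 1** Choose an anchor $u\in K$, a point $x_0\in K$, weights $\alpha_n\in(0,1)$ and step sizes $r_n>0$. Define $u_n\in K$ and $x_{n+1}$ by

$$\begin{cases}F(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in K,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)u_n.\end{cases} \tag{1.2}$$

For solvable problems they proved strong convergence under

$$\text{(C1) }\alpha_n\to0,\qquad \text{(C2) }\sum_n\alpha_n=\infty,\qquad \text{(C3) }\liminf_n r_n>0.$$

Their second algorithm has $x_n$ in place of the anchor. For it they obtained weak convergence, together with the estimate

$$\sum_{n=0}^\infty\|x_n-u_n\|^2<\infty. \tag{1.3}$$

We ask whether (1.3) can be added to the strong convergence theorem. Inequality (3.2) of [1] bounds the $N$th partial sum by $O(1+\sum_{n<N}\alpha_n)$. This bound diverges under (C2), and it is $O(\log N)$ for the standard weights $1/(n+2)$.

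For the proximal point algorithm without an anchor, (1.3) is classical; see Brézis and Lions [2]. Anchoring goes back to Halpern [3], and Kamimura and Takahashi [4] and Xu [5] combined it with resolvents. Takahashi and Takahashi [6] treated equilibrium problems under the assumption $\sum|r_{n+1}-r_n|<\infty$. That assumption is absent from [1] and from the theorem of Wang and Cui [7] on monotone inclusions. Quantitative forms of such convergence theorems were obtained by Kohlenbach [8] and by Leuştean and Pinto [9]. For a constant step size and suitable weights of order $1/n$, the results of Sabach and Shtern [10] and Lieder [11] give $\|x_n-u_n\|=O(1/n)$, and hence (1.3); see [12] for a recent extension. In the other direction, Cominetti, Peypouquet and Sorin [13] showed that an irregular Tikhonov parameter, combined with a planar rotation, can destroy the convergence of a monotone flow. To our knowledge, the validity of (1.3) for freely varying step sizes has not been determined.

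We consider step sizes satisfying

$$\text{(R)}\quad 0<a\le r_n\le b<\infty$$

and two conditions on the weights:

$$\text{(W1)}\quad\sup_n\,(n+1)\alpha_n<\infty,\qquad\qquad \text{(W2)}\quad\sup_N\sum_{N\le n<N^2}\alpha_n<\infty.$$

Suppose that $\alpha_n$ decreases to zero and $a<b$. We show that (1.3) holds for all solvable problems and all step sizes in $[a,b]$ exactly under (W1) when $2\le\dim H<\infty$, and exactly under (W2) when $\dim H=\infty$. Thus weights of order $1/(n\log n)$ give both strong convergence and (1.3) in every Hilbert space, while the weights $1/(n+2)$ do not.

For the latter weights we find the exact order of divergence. For $s\ge1$, let $\log^*s$ be the least $k\ge1$ such that the $k$-fold iterated logarithm of $s$ is at most $1$. With the initial distances normalized, the worst case of $\sum_{n<N}\|x_n-u_n\|^2$ has order

$$\log^*\min\{N,\dim H\}.$$

The upper bound compares the orbit with its own time shifts, as in the nonlinear ergodic theory that began with Baillon [14]. It then uses almost orthogonality in the manner of Cotlar [15]. The lower bound starts from resonance with a rotation, an idea present in [13]. Here the resonance is driven by the step sizes, and it is spread over many planes so that the orbit stays in a very small ball.

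Section 2 collects the lemmas. Sections 3 and 4 prove the upper and lower bounds. Section 5 deduces the characterizations and shows that the upper bound in (R) cannot be dropped.

## 2 Preliminaries and basic estimates

**Lemma 2.1** ([1, Lemma 2.2]; see also [16, 17]) *Assume Condition 1.1. For $x\in H$ and $r>0$ there is a unique $z=J_rx\in K$ such that*

$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in K.$$

*The mapping $J_r$ is firmly nonexpansive, and its fixed point set is $\mathrm{MEP}(F,\varphi)$.*

Adding two such inequalities and using (A2) gives

$$\Big\langle\frac{x-J_rx}{r}-\frac{x'-J_{r'}x'}{r'},\,J_rx-J_{r'}x'\Big\rangle\ge0. \tag{2.1}$$

Suppose that (R) holds and $p\in\mathrm{MEP}(F,\varphi)$, and put $R=\max\{\|u-p\|,\|x_0-p\|\}$. The case $R=0$ is trivial. Otherwise we translate and dilate the space and multiply $F,\varphi$ by a constant, so that

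$$p=0,\qquad R=1,\qquad 1\le r_n\le b. \tag{2.2}$$

Here $b$ now denotes the original ratio $b/a$. All the points $x_n$, $u_n=J_{r_n}x_n$ and $J_ru$ then lie in the unit ball. Write

$$g_n=x_n-u_n,\qquad v_n=g_n/r_n.$$

Firm nonexpansiveness gives $\|g_n\|\le1$ and the inequality used in [1],

$$\|g_n\|^2\le\alpha_n+\|x_n\|^2-\|x_{n+1}\|^2. \tag{2.3}$$

Under (W1) we fix $M\ge1$ with $\alpha_n\le M/(n+1)$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $b$ and, when (W1) is assumed, on $M$.

**Lemma 2.2** *Under (2.2) and (W1), $\|v_n\|^2\le C/(n+1)$.*

*Proof* For $n\ge1$ put $f_n=\alpha_{n-1}(u-u_{n-1})/r_n$, so that

$$u_n-u_{n-1}=r_n(f_n-v_n). \tag{2.4}$$

By (2.1), $\langle v_n-v_{n-1},f_n-v_n\rangle\ge0$. Therefore

$$\|v_n\|^2-\|v_{n-1}\|^2\le2\langle v_n-v_{n-1},f_n\rangle-\|v_n-v_{n-1}\|^2\le\|f_n\|^2\le C/n^2.$$

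Thus $\|v_n\|^2\le\|v_k\|^2+C/n$ for $n/2\le k\le n$. By (2.3), the sum of $\|v_k\|^2$ over this range is at most $C$. Averaging over $k$ proves the lemma. $\square$

**Lemma 2.3** *Assume (2.2), (W1) and (C2). Let $N_0\ge2M$ be an integer, and let $N_{k+1}$ be the least integer such that*

$$N_{k+1}\ge N_k^{3/2}\qquad\text{and}\qquad m_k:=\sum_{N_k\le n<N_{k+1}}\alpha_n\ge1.$$

*There are numbers $\Gamma_k\ge0$ with $\sum_k\Gamma_k\le C$ such that:*

1. $\sum_{N_k\le n<N_{k+1}}\|g_n\|^2\le m_k\Gamma_k$;
2. *the set $\{x_n,u_n,x_{n+1}:N_k\le n<N_{k+1}\}$ has diameter at most $\Gamma_k^{1/2}$.*

*Proof* Put $\psi(\mu)=\|u-J_\mu u\|^2\le1$. For $\nu<\mu$, inequality (2.1) implies $\langle u-J_\nu u,J_\nu u-J_\mu u\rangle\ge0$. This gives the classical estimate (compare [3])

$$\|J_\mu u-J_\nu u\|^2\le\psi(\mu)-\psi(\nu). \tag{2.5}$$

Fix $k$ and set

$$\mu=N_{k+1}^2,\qquad\nu=N_k^{1/4},\qquad z_k=J_\mu u,\qquad\Delta_k=\psi(\mu)-\psi(\nu).$$

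Since $N_{k+7}^{1/4}>N_{k+1}^2$ and $\psi$ is nondecreasing, $\sum_k\Delta_k\le7$. By (2.5), $\sum_k\|z_{k+1}-z_k\|^2\le1$.

Let $N_k\le n<N_{k+1}$. Applying (2.1) to $u_n$ and $J_\mu u$, and then to $u_n$ and $J_\nu u$, we obtain

$$\|u_n-z_k\|^2\le\|x_n-z_k\|^2-\|g_n\|^2+4b/\mu, \tag{2.6}$$

$$\|u-u_n\|^2\ge\psi(\nu)-2\langle u-J_\nu u,u_n-J_\nu u\rangle\ge\psi(\nu)-4\nu\|g_n\|.$$

We insert these in the identity

$$\|x_{n+1}-z_k\|^2=\alpha_n\psi(\mu)+(1-\alpha_n)\|u_n-z_k\|^2-\alpha_n(1-\alpha_n)\|u-u_n\|^2.$$

Since $\alpha_n\le1/2$ and $4\alpha_n\nu\|g_n\|\le\frac14\|g_n\|^2+16\alpha_n^2\nu^2$, it follows that

$$\|x_{n+1}-z_k\|^2\le(1-\alpha_n)\|x_n-z_k\|^2-\tfrac14\|g_n\|^2+\alpha_n\Delta_k+20\alpha_n^2\nu^2+4b/\mu. \tag{2.7}$$

Over $N_k\le n<N_{k+1}$, the last two terms sum to at most $CN_k^{-1/2}$.

Put $D_k=\|x_{N_k}-z_k\|^2$ and $\Delta_k'=\Delta_k+CN_k^{-1/2}$. By (2.7), $\|x_n-z_k\|^2\le D_k+\Delta'_k$ for $N_k\le n\le N_{k+1}$. At $n=N_{k+1}$ the bound improves to $e^{-1}D_k+\Delta_k'$. Hence

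$$D_{k+1}\le2e^{-1}D_k+2\Delta_k'+2\|z_{k+1}-z_k\|^2,$$

and so $\sum_kD_k\le C$. Take $\Gamma_k=C(D_k+\Delta_k')$. Summing (2.7) gives (1). The bound on $\|x_n-z_k\|$, together with (2.6), gives (2). $\square$

The next two lemmas are used for the examples. For $Tz=\mathrm i\omega z$ on $\mathbb C=\mathbb R^2$ and the anchor $1$, Algorithm 1 reads

$$z_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\mathrm ir_n\omega}\,z_n. \tag{2.8}$$

For $k<n$ define

$$p_{nk}(\omega)=\alpha_k\prod_{k<j<n}\frac{1-\alpha_j}{(1+r_j^2\omega^2)^{1/2}}.$$

These weights have sum at most $1$. If $\{\alpha_n\}$ is nonincreasing, their total variation over $m\le k<n$ is at most $2\alpha_m$, because the product is nondecreasing in $k$. Summation by parts then gives, for any bounded complex sequence $\{h_k\}$,

$$\Big|\sum_{m\le k<n}p_{nk}(\omega)(h_{k+1}-h_k)\Big|\le4\alpha_m\sup_k|h_k|. \tag{2.9}$$

**Lemma 2.4** *Let $\{\alpha_n\}$ be nonincreasing, $b>1$, $0<\omega\le1$ and $z_m\in\mathbb C$. There are steps $r_n\in\{1,b\}$, $n\ge m$, for which the solution of (2.8) satisfies*

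$$|z_n|\ge c_0\sum_{m\le k<n}p_{nk}(\omega)-C\Big(\omega+\frac{\alpha_m}{\omega}\Big),\qquad c_0=\frac{b-1}{2b(b+1)}.$$

*Proof* Choose $\gamma_m$ with $e^{\mathrm i\gamma_m}z_m\ge0$. Recursively, let $r_k=1$ if $\cos\gamma_k\ge0$ and $r_k=b$ otherwise, and put $\gamma_{k+1}=\gamma_k+\arctan(r_k\omega)$. Solving (2.8), we find

$$|z_n|\ge\operatorname{Re}(e^{\mathrm i\gamma_n}z_n)\ge\sum_{m\le k<n}p_{nk}(\omega)\cos\gamma_{k+1}\ge\sum_{m\le k<n}p_{nk}(\omega)\cos\gamma_k-b\omega.$$

The choice of $r_k$ gives

$$\frac{b+1}2\cos\gamma_k=r_k\cos\gamma_k+\frac{b-1}2|\cos\gamma_k|\ge r_k\cos\gamma_k+\frac{b-1}{4b}\,r_k(1+\cos2\gamma_k).$$

Thus $\cos\gamma_k\ge c_0+r_kG'(\gamma_k)$ for a trigonometric polynomial $G$ that depends only on $b$. Since

$$r_kG'(\gamma_k)=\frac{G(\gamma_{k+1})-G(\gamma_k)}{\omega}+O(\omega),$$

the assertion follows from (2.9). $\square$

**Lemma 2.5** *Let $S$ be a bounded skew-adjoint operator on $H$, let $0<\eta\le1$, and put $\delta(\eta)=\frac12\eta e^{-1/\eta}$. There is a monotone, $4\|S\|$-Lipschitz mapping $\widetilde S:H\to H$ that vanishes for $\|x\|\le\delta(\eta)$ and satisfies $\|\widetilde Sx-Sx\|\le3\eta\|S\|$ for $\|x\|\le1$.*

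*Proof* Write $\delta=\delta(\eta)$, and let $P$ be the projection onto the ball of radius $\delta$ about $0$. Let $\chi(s)$ equal $0$ for $s\le2\delta$, $\eta\log(s/2\delta)$ for $2\delta\le s\le\eta$, and $1$ for $s\ge\eta$. Set

$$\widetilde Sx=\chi(\|x\|)Sx+2\eta\|S\|(x-Px).$$

This mapping is continuous, and it is $C^1$ off three spheres, which meet any segment in finitely many points. Its derivative has norm at most $4\|S\|$.

The derivative of the first term vanishes for $\|x\|<2\delta$. Elsewhere its quadratic form is at least $-\eta\|S\|\|h\|^2$, since $S$ is skew-adjoint and $0\le s\chi'(s)\le\eta$. The derivative of $I-P$ is positive semidefinite, and it is at least $\frac12I$ for $\|x\|>2\delta$. Hence $\widetilde S$ is monotone. The other assertions follow directly from the formula. $\square$

## 3 Upper bounds for Algorithm 1

The weights need not be monotone in this section.

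**Theorem 3.1** *Assume Condition 1.1, (R) and (W1). Let $p\in\mathrm{MEP}(F,\varphi)$ and $R=\max\{\|u-p\|,\|x_0-p\|\}$. Then Algorithm 1 has the following properties.*

1. *If (W2) also holds, then $\sum_n\|x_n-u_n\|^2<\infty$.*
2. *There is a constant $C$, depending only on $b/a$ and $\sup_n(n+1)\alpha_n$, such that for every $N\ge1$,*

$$\sum_{n<N}\|x_n-u_n\|^2\le CR^2\log^*\min\{N,\dim H\}. \tag{3.1}$$

*Proof* We use the normalization (2.2). We may assume (C2). Indeed, without (C2) assertion (1) follows from (2.3), and for (2) we can alter the weights after index $N$.

Apply Lemma 2.3, with $N_0$ sufficiently large in terms of $b$ and $M$. Call $[N_k,N_{k+1})$ the $k$th *epoch*. By minimality, either $m_k\le2$ or $N_{k+1}=\lceil N_k^{3/2}\rceil$. Under (W2) the numbers $m_k$ are therefore bounded, and Lemma 2.3(1) proves (1).

For (2), put $\Lambda=2bM$. Call an epoch *heavy* if $k\ge1$ and $m_k>\Lambda+1$. The other epochs, together with the indices $n<N_0$, contribute at most $C$ to $\sum\|g_n\|^2$. We treat the heavy epochs in five steps.

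*Step 1: Interpolation.* Let $t_n=\sum_{k<n}r_k$. For $n\ge1$, let $y$ be affine on $[t_n,t_{n+1}]$ with $y(t_n)=u_{n-1}$ and $y(t_{n+1})=u_n$. On the interior of this interval put

$$\varepsilon(t)=\alpha_{n-1}/r_n,\qquad f(t)=f_n,\qquad\rho(t)=t_{n+1}-t,\qquad\hat y(t)=u_n.$$

Then $\hat y=y+\rho\dot y$, and $v_n=f-\dot y$ by (2.4). From (W1) and Lemma 2.2,

$$\varepsilon\le\frac\Lambda t,\qquad\|f\|+\|\dot y\|^2\le\frac Ct,\qquad\|f-\varepsilon(u-y)\|\le Ct^{-3/2}. \tag{3.2}$$

Define

$$Q(t,s)=\rho(t)\langle\dot y(t),\dot y(t)-\dot y(s)\rangle-\langle f(t),\hat y(t)-\hat y(s)\rangle,$$

so that $|Q(t,s)|\le C/\min\{t,s\}$. Inequality (2.1) becomes

$$\langle\dot y(t)-\dot y(s),y(t)-y(s)\rangle+Q(t,s)+Q(s,t)\le0. \tag{3.3}$$

Also, $\langle v_n,u_n\rangle\ge0$ gives $\langle\dot y,y\rangle\le\langle f,\hat y\rangle$. Consequently, almost everywhere,

$$\frac{d}{dt}\|y(t)\|^2\le\frac Ct,\qquad(\partial_t+\partial_s)\|y(t)-y(s)\|^2\le\frac C{\min\{t,s\}}. \tag{3.4}$$

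We shall use (3.4) through the following elementary fact.

(V) *Let $\theta\ge2$. An absolutely continuous function on a subinterval of $[1,2\theta]$, with values in $[0,4]$ and derivative at most $C/t$, has total variation $O(\log\theta)$.*

For each heavy epoch, divide $[t_{N_k},t_{N_{k+1}}]$ into intervals on which $\int\varepsilon$ lies between $\Lambda$ and $2\Lambda$. Call these intervals *blocks*, and number all blocks $1,2,\dots$ from left to right. Let $\theta_i$ be the right endpoint of block $i$, and let $\tau_i=t_{N_k}$ be the starting time of its epoch. By (3.2) and the definition of a heavy epoch,

$$\theta_{i+1}\ge e\theta_i,\qquad\theta_i\ge e^i,\qquad\theta_i\le C\tau_i^{3/2}.$$

Set $\lambda_i=2\pi\sqrt{b\theta_i}$. Then $\lambda_i/\tau_i\le C\theta_i^{-1/6}$. Since $N_0$ is large, $\lambda_i\le\tau_i/2$. For the same reason, the values of $y$ on $[\tau_i-\lambda_i,\tau_i+\lambda_i]$ involve only points $u_n$ from epochs $k-1$ and $k$.

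Let $\kappa_i$ be the probability density $\lambda_i^{-1}\cos^2(\pi h/2\lambda_i)$ on $[-\lambda_i,\lambda_i]$, and put

$$y_i(t)=\int\kappa_i(h)y(t+h)\,dh,\qquad V_i(t)=\int\kappa_i(h)\|y(t+h)-y(t)\|^2\,dh.$$

We have $\int(\kappa_i')^2/\kappa_i=\pi^2/\lambda_i^2$. The Cauchy-Schwarz inequality therefore gives

$$\|y-y_i\|^2\le V_i,\qquad b\|\dot y_i\|^2\le\frac{V_i}{4\theta_i}. \tag{3.5}$$

Finally, let $w_i(t)=\exp\big(-t/\theta_i-\int_t^{\theta_i}\varepsilon\big)$ on $[\tau_i,\theta_i]$ and $w_i=0$ elsewhere. Define

$$X_i=\int w_i\Big(\|\dot y\|^2+\big(\varepsilon+\theta_i^{-1}\big)V_i\Big)dt,\qquad W_i=\int w_i\,\varepsilon\,(y-y_i)\,dt.$$

Since $\int w_i\varepsilon\le1$, we have $\|W_i\|^2\le X_i$. On block $i$ we have $w_i\ge c$. Moreover, $\|g_n\|^2\le2b\int_{t_n}^{t_{n+1}}(\|\dot y\|^2+\|f\|^2)$ and $\int\|f\|^2\le C$. Hence

$$\sum_{n<N}\|g_n\|^2\le C+C\sum_{i\le C\log(2N)}X_i. \tag{3.6}$$

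*Step 2: An energy inequality.* We claim that

$$X_i\le C\langle u,W_i\rangle+\xi_i,\qquad\text{where }\xi_i\ge0\text{ and }\sum_i\xi_i\le C. \tag{3.7}$$

Multiply (3.3) by $w_i(t)\kappa_i(s-t)$ and integrate. Exchanging the variables in the last term gives

$$\frac12\int w_i\dot V_i+\iint\big(w_i(t)+w_i(s)\big)\kappa_i(s-t)Q(t,s)\,ds\,dt\le0.$$

The variation of $w_i$ on $\mathbb R$ is at most $4$, so replacing $w_i(s)$ by $w_i(t)$ costs at most $C\lambda_i/\tau_i$. Next replace $\langle f(t),\hat y(t)-\hat y(s)\rangle$ by $\varepsilon(t)\langle u-y(t),y(t)-y(s)\rangle$. By (3.2), this costs at most $C\tau_i^{-1/2}\le C\lambda_i/\tau_i$. We arrive at

$$\frac12\int w_i\dot V_i+2\int w_i\rho\langle\dot y,\dot y-\dot y_i\rangle+2\int w_i\varepsilon\langle y,y-y_i\rangle\le2\langle u,W_i\rangle+C\frac{\lambda_i}{\tau_i}.$$

We estimate the three terms on the left. Integration by parts gives

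$$\frac12\int w_i\dot V_i\ge-\frac12w_i(\tau_i)V_i(\tau_i)+\frac12\int w_i(\theta_i^{-1}-\varepsilon)V_i.$$

By (3.5), $2\rho\langle\dot y,\dot y-\dot y_i\rangle\ge\rho\|\dot y\|^2-V_i/(4\theta_i)$. For the third term we use

$$2\langle y,y-y_i\rangle=V_i+\big(\|y\|^2-\kappa_i*\|y\|^2\big).$$

By (3.4) and (V), the expression in parentheses has $L^1$ norm at most $C\lambda_i\log\theta_i$ on $[\tau_i,\theta_i]$. Combining these estimates,

$$\int w_i\Big(\rho\|\dot y\|^2+\Big(\frac\varepsilon2+\frac1{4\theta_i}\Big)V_i\Big)\le2\langle u,W_i\rangle+\frac12w_i(\tau_i)V_i(\tau_i)+C\theta_i^{-1/6}\log\theta_i.$$

On each nondegenerate interval $[t_n,t_{n+1}]\cap[\tau_i,\theta_i]$, the vector $\dot y$ is constant, $w_i$ varies by a bounded factor, and $\rho$ has mean at least $1/2$. The left side is therefore at least $cX_i$.

If block $i$ is the $l$th block of epoch $k$, then $w_i(\tau_i)\le e^{-l}$. Also $V_i(\tau_i)\le C(\Gamma_{k-1}+\Gamma_k)$, by Lemma 2.3(2). Thus the last two terms have sum at most $C$ over all $i$, which proves (3.7).

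*Step 3: Almost orthogonality.* We claim that, for $i<j$,

$$|\langle W_i,W_j\rangle|\le Ce^{-(j-i)/4}\sqrt{X_iX_j}+Ce^{-i/7}. \tag{3.8}$$

Put $I=[\tau_i/2,2\theta_i]$ and

$$B(t,s)=\langle\dot y(t),y(s)\rangle+\langle y(t),\dot y(s)\rangle.$$

We first show that

$$\int\sigma(s)\int_I|B(t,s)|\,dt\,ds\le C\log^2\theta_i \tag{3.9}$$

whenever $\sigma$ is supported in $[\theta_i/2,\infty)$ and satisfies $0\le\sigma(s)\le C/s$ and $\int\sigma\le2$.

If $s\ge\theta_i^2$, then $\|\dot y(s)\|\le C/\theta_i$. By (3.4), fact (V) then applies on $I$ to both $\|y(t)\|^2$ and $\|y(t)-y(s)\|^2$. Hence $\int_I|B(t,s)|\,dt\le C\log\theta_i$, which settles this range of $s$.

For $s<\theta_i^2$, substitute $s=t+h$. For fixed $h$, the function $2B(t,t+h)$ is the derivative of

$$\|y(t)\|^2+\|y(t+h)\|^2-\|y(t)-y(t+h)\|^2.$$

On the interval $\{t\in I:t+h\ge\theta_i/2\}$, fact (V) applies to each of these three functions, and $\sigma(t+h)\le C/(\theta_i+|h|)$. Integrating over $|h|\le\theta_i^2$ completes the proof of (3.9).

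Now let $\ell(h)=-\operatorname{sgn}(h)\int_{|h|}^\infty\kappa_i$. This function is odd, it satisfies $|\ell|\le\lambda_i\kappa_i$, and

$$y(t)-y_i(t)=\int\ell(h)\dot y(t+h)\,dh.$$

Thus $W_i=\int\zeta\dot y$, where $\zeta=\ell*(w_i\varepsilon)$ is supported in $I$ and $|\zeta|\le C\lambda_i/\tau_i$. Put $Z=\int\zeta y$. Since $\int\ell=0$,

$$\|Z\|\le\lambda_i\int w_i\varepsilon\sqrt{V_i}\le\lambda_i\sqrt{X_i}.$$

The definition of $B$ gives

$$\langle W_i,y(s)\rangle=-\langle Z,\dot y(s)\rangle+\int_I\zeta(t)B(t,s)\,dt. \tag{3.10}$$

Let $l=\lfloor(i+j)/2\rfloor$, and write $W_j=W'+W''$ by splitting its integral at $\theta_l$. For the earlier part, $\int_{t\le\theta_l}w_j\varepsilon\le e^{-(j-l)}$. Therefore

$$|\langle W_i,W'\rangle|\le e^{-(j-l)/2}\sqrt{X_iX_j}.$$

For the later part, let $q$ equal $w_j\varepsilon$ on $(\theta_l,\infty)$ and $0$ elsewhere. Integrate (3.10) against $q-\kappa_j*q$, and apply (3.9) with $\sigma=q+\kappa_j*q$. This $\sigma$ is admissible because $\lambda_j\le\tau_j/2$. We obtain

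$$|\langle W_i,W''\rangle|\le\|Z\|\,\Big\|\int q\,(\dot y-\dot y_j)\Big\|+C\theta_i^{-1/6}\log^2\theta_i.$$

By (3.2) and (3.5),

$$\Big\|\int q\,(\dot y-\dot y_j)\Big\|^2\le\int_{\theta_l}^\infty\varepsilon^2\cdot\int w_j\|\dot y-\dot y_j\|^2\le\frac{CX_j}{\theta_l}.$$

Since $\lambda_i^2/\theta_l\le Ce^{-(l-i)}$ and $\theta_i\ge e^i$, this proves (3.8).

*Step 4: The bound in terms of $N$.* Let $A$ be a finite set of block indices with $|A|\le e^{(\min A)/7}$, and put $X=\sum_{i\in A}X_i$. By (3.8),

$$\Big\|\sum_{i\in A}W_i\Big\|^2\le CX+C|A|\sum_{i\ge\min A}e^{-i/7}\le C(X+1).$$

Summing (3.7) gives $X\le C\sqrt{X+1}+C$. Thus

$$\sum_{i\in A}X_i\le C\qquad\text{whenever }|A|\le e^{(\min A)/7}. \tag{3.11}$$

Starting from $1$, the recursion $k\mapsto k+\lfloor e^{k/7}\rfloor$ exceeds $s$ after at most $C\log^*s$ steps. Consequently,

$$\sum_{i\le s}X_i\le C\log^*s\qquad(s\ge1). \tag{3.12}$$

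Together with (3.6), this gives the bound $C\log^*N$.

*Step 5: The bound in terms of the dimension.* Let $d=\dim H<\infty$. The indices with $X_i\le2\xi_i$ contribute at most $C$, and we discard them. For the others, (3.7) gives $\|W_i\|\ge cX_i$.

For $0<x\le1/d$, let $\mathcal N(x)$ be the number of remaining indices with $X_i\ge x$. Suppose that two such indices are both at least $k$ and differ by at least $k$. By (3.8),

$$\frac{|\langle W_i,W_j\rangle|}{\|W_i\|\|W_j\|}\le Cx^{-2}e^{-k/7}.$$

The right side is less than $1/d$ for some integer $k\le C\log(2/x)$. There cannot be $d+1$ unit vectors in $H$ whose mutual inner products are all less than $1/d$ in absolute value, since their Gram matrix would be strictly diagonally dominant. It follows that

$$\mathcal N(x)<(d+1)k\le Cd\log(2/x).$$

The indices with $X_i<d^{-2}$ therefore contribute at most $\int_0^{d^{-2}}\mathcal N(x)\,dx\le C$. At most $D=Cd\log(2d)$ indices are left. Those with $i\ge7\log D$ contribute at most $C$, by (3.11). The rest contribute at most $C\log^*d$, by (3.12). Hence $\sum_iX_i\le C\log^*d$, and (3.1) follows. $\square$

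## 4 Lower bounds for Algorithm 1

In this section $K=H$, $\varphi=0$ and $F(x,y)=\langle Tx,y-x\rangle$, so that $u_n=(I+r_nT)^{-1}x_n$.

**Theorem 4.1** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit $0$, let $0<a<b<\infty$, and let $x_0=u$ be a unit vector in $H$. In each of the following cases there are a Lipschitz monotone mapping $T:H\to H$ with $T0=0$ and step sizes $r_n\in\{a,b\}$ for which the stated conclusion holds.*

1. *If (W1) fails and $\dim H\ge2$, then $\sum_n\|x_n-u_n\|^2=\infty$.*
2. *If (W2) fails and $\dim H=\infty$, then $\sum_n\|x_n-u_n\|^2=\infty$.*
3. *If $M^{-1}\le(n+1)\alpha_n\le M$ for all $n$, then*

$$\sum_{n<N}\|x_n-u_n\|^2\ge c\log^*\min\{N,\dim H\}-C\qquad\text{for all }N\ge1,$$

*where $c,C>0$ depend only on $M$ and $b/a$.*

*Proof* Rescaling $T$, we may assume $a=1$. The mapping $T$ will be assembled from linear examples that operate on smaller and smaller balls.

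Fix $c_1\in(0,1]$, to be specified below. A *test of radius $\delta$* consists of a bounded skew-adjoint operator $S$, integers $m\le m'<m^*$, and steps $r_n\in\{1,b\}$ on the *window* $[m,m^*)$. We require the linear iteration

$$x_m'=0,\qquad u_n'=(I+r_nS)^{-1}x_n',\qquad x_{n+1}'=\alpha_nu+(1-\alpha_n)u_n',\qquad g_n'=x_n'-u_n'$$

to satisfy

$$\max_{m\le n<m^*}\|x_n'\|\le\delta,\qquad\prod_{m\le n<m'}(1-\alpha_n)\le\frac{c_1}8,\qquad\sum_{m'\le n<m^*}\|g_n'\|^2\ge c_1. \tag{4.1}$$

*Step 1: Combining tests.* Consider a finite or infinite sequence of tests, with operators $S_k$ and windows $[m_k,m_k^*)$, $k\ge1$. Put $\eta_k=c_1/(400\,b\,m_k^*)$. Suppose that $\|S_1\|\le1$ and

$$m_{k+1}\ge m_k^*,\qquad\|S_{k+1}\|\le2^{-k}\eta_k,\qquad\text{test }k+1\text{ has radius }\delta(\eta_k). \tag{4.2}$$

Let $\widetilde S_k$ be given by Lemma 2.5 with $\eta=\eta_k$, and put $T=\sum_k\widetilde S_k$. This mapping is monotone and Lipschitz, and $T0=0$. Run Algorithm 1 with the steps of each test on its window, and with $r_n=1$ elsewhere. We claim that

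$$\sum_{m_k\le n<m_k^*}\|g_n\|^2\ge c_1/4\qquad\text{for every }k. \tag{4.3}$$

Consider the points $u_n'$ of test $k$. They lie in the unit ball, and $\|u_n'\|\le\|x_n'\|$. By (4.2), every $\widetilde S_j$ with $j<k$ vanishes at these points. The terms with $j>k$ contribute at most $4\eta_k$ in norm. Hence $\|Tu_n'-S_ku_n'\|\le7\eta_k$, and the monotonicity of $T$ gives

$$\|u_n-u_n'\|^2+\|g_n-g_n'\|^2\le\|x_n-x_n'\|^2+28b\eta_k.$$

We also have $x_{n+1}-x_{n+1}'=(1-\alpha_n)(u_n-u_n')$ and $\|x_{m_k}-x'_{m_k}\|\le1$. We iterate these relations up to $m_k'$ and then sum over the rest of the window. By (4.1),

$$\sum_{m_k'\le n<m_k^*}\|g_n-g_n'\|^2\le\frac{c_1}8+28b\eta_km_k^*\le\frac{c_1}4.$$

The triangle inequality in $\ell^2$ now yields (4.3).

*Step 2: Tests in a plane.* Suppose that (W1) fails, and take $c_1=1$. For $\beta=2^{-j}$, $j\ge0$, let

$$I_\beta=\{n:\beta/2<\alpha_n\le\beta\}.$$

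This is a finite interval of integers. The numbers $\beta|I_\beta|$ are unbounded as $\beta\to0$, since otherwise summing a geometric series would give (W1).

Fix $\delta\in(0,1]$, and take $\beta$ small with $\beta|I_\beta|$ large. Let

$$[m,m^*)=I_\beta,\qquad m'=m+\lceil6/\beta\rceil,\qquad\omega^2=4\beta/\delta.$$

The second condition in (4.1) then holds. Identify a plane containing $u$ with $\mathbb C$, so that $u=1$. Let $S$ be multiplication by $\mathrm i\omega$ on this plane and $0$ on its orthogonal complement. Choose the steps by Lemma 2.4.

Since $(1+r_j^2\omega^2)^{-1/2}\le1-\omega^2/4$,

$$\|x_n'\|\le\sum_{m\le k<n}p_{nk}(\omega)\le4\beta/\omega^2=\delta.$$

For $m'\le n<m^*$, each of the last $\lfloor\omega^{-2}\rfloor$ terms of this sum is at least $c\beta$, so the sum is at least $c\delta$. The error $\omega+\beta/\omega$ in Lemma 2.4 tends to $0$ with $\beta$. Thus, for small $\beta$ and these $n$,

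$$\|x_n'\|\ge c\delta,\qquad\|g_n'\|^2\ge c\omega^2\delta^2\ge c\beta\delta.$$

The last condition in (4.1) holds once $\beta|I_\beta|$ is large enough.

As $\beta\to0$, we have $m\to\infty$ and $\|S\|\to0$. We can therefore choose infinitely many tests satisfying (4.2), and (4.3) proves (1).

*Step 3: Tests in many planes.* Assume now (W1). Let $L$ be an integer, sufficiently large in terms of $b$ and $M$, with $2L\le\dim H$. Suppose that the integer $m$ satisfies

$$\sum_{m\le n<m^{3/2}}\alpha_n\ge(M+3)L. \tag{4.4}$$

This forces $L\le C\log m$, so $m$ is large as well. We construct a test with

$$m^*\le m^{3/2},\qquad\|S\|\le m^{-1/2},\qquad\text{radius }CL^{-1/4}, \tag{4.5}$$

where $c_1$ depends only on $b$ and $M$.

Put $n_0=m$. For $1\le l\le L$, let $n_l'$ be the least integer with $\sum_{n_{l-1}\le n<n_l'}\alpha_n\ge1$, and put $n_l=2n_l'$. The weights on $[n_{l-1},n_l)$ sum to at most $M+2$. By (4.4), $m^*:=n_L\le m^{3/2}$. The frequencies $\omega_l=n_l^{-1/2}$ satisfy

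$$m^{-3/4}\le\omega_l\le m^{-1/2},\qquad|\omega_l-\omega_j|\ge cm^{-3/4}\quad(l\ne j). \tag{4.6}$$

Identify a subspace containing $u$ with $\mathbb C^L$, so that $u=L^{-1/2}(1,\dots,1)$. Let $S=\operatorname{diag}(\mathrm i\omega_l)$ on this subspace and $S=0$ on its orthogonal complement. Then

$$x_n'=L^{-1/2}(z_n^1,\dots,z_n^L),$$

where $z^l$ solves (2.8) with $\omega=\omega_l$ and $z_m^l=0$. In particular, $|z_n^l|\le1$. On $[n_{l-1},n_l)$, choose the steps by applying Lemma 2.4 to the $l$th coordinate.

For $n_l'\le n<n_l$ we have

$$\sum_{n_{l-1}\le k<n}p_{nk}(\omega_l)\ge e^{-b^2/2}(1-e^{-1}),$$

while the error in Lemma 2.4 is $O(m^{-1/4})$. Hence $|z_n^l|\ge c$ and $\|g_n'\|^2\ge c/(Ln_l)$ for these $n$. Each of the $L$ intervals thus contributes at least $c/L$ to $\sum\|g_n'\|^2$. With $m'=n_{\lfloor L/2\rfloor}$, the last condition in (4.1) holds for a suitable $c_1$. The second condition holds because the product is at most $e^{-\lfloor L/2\rfloor}$.

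It remains to bound the radius. Put $\zeta_n=L^{-1}\sum_lz_n^l$. For $l\ne j$, the products $h_n=z_n^l\overline{z_n^j}$ satisfy

$$h_{n+1}-h_n=-\mathrm ir_n(\omega_l-\omega_j)h_n+O(1/m).$$

By (2.9) and (4.6), $\big|\sum_{m\le k<n}p_{nk}(0)r_kh_k\big|\le Cm^{-1/4}$. Expanding $|\zeta_k|^2$, we obtain

$$\sum_{m\le k<n}p_{nk}(0)|\zeta_k|^2\le\sum_{m\le k<n}p_{nk}(0)r_k|\zeta_k|^2\le\frac bL+Cm^{-1/4}\le\frac CL.$$

On the other hand, $|\langle u,u_n'\rangle|\le|\zeta_n|+bm^{-1/2}$. Therefore

$$\|x_{n+1}'\|^2\le(1-\alpha_n)\|x_n'\|^2+\alpha_n\big(2|\zeta_n|+Cm^{-1/2}\big).$$

Iterating and applying the Cauchy-Schwarz inequality gives $\|x_n'\|^2\le CL^{-1/2}$. This proves (4.5).

*Step 4: Proof of (2) and (3).* In (2) we may assume (W1), in view of (1). The range $[N,N^2)$ is covered by two ranges of the form $[m,m^{3/2})$. Since (W2) fails, for every $L$ there are arbitrarily large $m$ satisfying (4.4). Step 3 then supplies infinitely many tests satisfying (4.2), and (4.3) proves (2).

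Under the hypothesis of (3), inequality (4.4) holds for all $m\ge e^{CL}$. Ignore the restriction on the dimension for the moment. We may choose the first test with $m_1^*\le C$. Given test $k$, we have $\delta(\eta_k)\ge\exp(-Cm_k^*)$ and $k\le m_k^*$. By (4.5), the requirements (4.2) are met with $L=\lceil\exp(Cm_k^*)\rceil$ and $m=\lceil e^{CL}\rceil$. Hence

$$m_{k+1}^*\le\exp\exp(Cm_k^*).$$

It follows that, for every $s\ge1$, at least $c\log^*s-C$ tests have $m_k^*\le s$.

Each test needs only $2L\le m^*$ real dimensions. We keep the tests with $m_k^*\le\dim H$, taking $T=0$ if there are none. Now (4.3) proves (3). $\square$

## 5 Deduced results and remarks

**Theorem 5.1** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with limit $0$, and let $0<a<b<\infty$. Consider the assertion that Algorithm 1 satisfies (1.3) for every solvable problem in $H$ obeying Condition 1.1, all $u,x_0\in K$, and all step sizes in $[a,b]$.*

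1. *If $2\le\dim H<\infty$, the assertion is equivalent to (W1).*
2. *If $\dim H=\infty$, the assertion is equivalent to (W2).*

*Proof* Necessity follows from Theorem 4.1. For nonincreasing weights, (W2) implies (W1): with $N=\lfloor\sqrt n\rfloor+1$, the sum in (W2) is at least $(n-N+1)\alpha_n$. Sufficiency therefore follows from Theorem 3.1. $\square$

For example, the weights $\alpha_n=(n+3)^{-1}(\log(n+3))^{-q}$ satisfy (C1) and (C2) for $0\le q\le1$. All of them guarantee (1.3) in finite dimensions. In infinite dimensions only $q=1$ does.

**Theorem 5.2** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with $M^{-1}\le(n+1)\alpha_n\le M$, let $0<a<b<\infty$, and let $H\ne\{0\}$. Let $E_N(H)$ be the supremum of $\sum_{n<N}\|x_n-u_n\|^2$ over all problems in $H$ obeying Condition 1.1, all step sizes in $[a,b]$, and all $u,x_0\in K$ within distance $1$ of one and the same solution. Then, for all $N\ge1$,*

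$$c\log^*\min\{N,\dim H\}\le E_N(H)\le C\log^*\min\{N,\dim H\},$$

*where $c,C>0$ depend only on $M$ and $b/a$.*

*Proof* Apply Theorems 3.1(2) and 4.1(3). The additive constant in the lower bound can be removed, because the mapping $T=I/a$ with $r_0=a$ shows that $E_N(H)\ge1/4$. $\square$

Condition (C3) also allows unbounded step sizes. In that generality, no weights satisfying (C2) guarantee (1.3), even for minimization on the line.

**Theorem 5.3** *Let $\{\alpha_n\}\subset(0,1)$ satisfy (C2). There are a convex $C^1$ function $\varphi$ on $\mathbb R$ with a unique minimizer and step sizes $r_n\ge1$ such that (1.3) fails for Algorithm 1 with $F=0$ and $u=x_0=1$.*

*Proof* Choose $0=n_0<n_1<\cdots$ with $\sum_{n_{i-1}\le n<n_i}\alpha_n\ge1$, and put $\delta_i=1/(4\sqrt i)$ for $i\ge1$. Let $\varphi'$ be odd, continuous and strictly increasing, with $\varphi'(2\delta_i)\le\delta_i/n_i$. Take $r_n=1$ except at the indices $n_1,n_2,\dots$.

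All iterates lie in $[0,1]$. For $n_{i-1}<n<n_i$ we have $u_n\ge\min\{x_n,2\delta_i\}-\delta_i/n_i$. Induction gives, for $n_{i-1}<n\le n_i$,

$$x_n\ge\min\Big\{1-\prod_{n_{i-1}\le k<n}(1-\alpha_k),\ 2\delta_i\Big\}-\frac{(n-n_{i-1})\delta_i}{n_i}.$$

In particular, $x_{n_i}\ge\delta_i$. Choose $r_{n_i}\ge1$ so large that $u_{n_i}\le\delta_i/2$. Then $|x_{n_i}-u_{n_i}|^2\ge1/(64i)$, and the series diverges. $\square$

**Remark 5.4** (1) Let $\alpha_n=1/(n+2)$ and $x_0=u$. For a constant step size, Lieder's theorem [11] gives $\|x_n-u_n\|\le2R/(n+1)$. In the infinite dimensional example of Theorem 4.1, the divergence of the series forces $\|x_n-u_n\|\ge1/(\sqrt n\log n)$ infinitely often, however close $b$ is to $a$. The exponent in Lemma 2.2 is therefore optimal. Allowing the step sizes to vary freely, as in [1], lowers the residual exponent from $1$ to $1/2$.

(2) No single bounded skew-adjoint operator can give the example in Theorem 4.1(3). Assume (W1) and $1\le r_n\le b$, and put $\bar\omega=\min\{|\omega|,1\}$ for $\omega\ne0$. Iterating (2.8) from index $\lfloor n/2\rfloor$ shows that the solution with $z_0=1$ satisfies $|z_n|\le C\min\{1,(n\bar\omega^2)^{-1}\}$. Its squared residuals are at most $b^2\bar\omega^2|z_n|^2$, so their sum is bounded uniformly in $\omega$. The spectral theorem then gives (1.3). The nonlinear mapping of Section 4 escapes this bound by using the same anchor again on each smaller ball.

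(3) The lower bounds in Section 4 use nonincreasing weights and two distinct step sizes. For general weights, Theorem 3.1 gives sufficient conditions, and we do not claim that they are necessary.
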